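# List and weighted independent set facets of the graph coloring polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polytope of the color order model for graph coloring. Méndez-Díaz and Zabala gave sufficient conditions for their Independent Set inequality, which attaches one vertex set to one color, to define a facet. We attach a set to every color. For families satisfying Hall's condition with surplus two and two nondegeneracy assumptions, three combinatorial conditions yield a facet. Under a further restriction on the first colors, which holds for the original inequalities, we obtain an exact characterization. For some graphs on $n$ vertices this gives $2^{\Theta(n^2)}$ facets. We also give an explicit lifting of every nontrivial facet of the stable set polytope to a facet of the coloring polytope, provided $\chi(G)+\alpha(G)\le n-2$.

*Keywords:* Graph coloring; Integer programming; Facets of polyhedra; Stable set polytope

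## 1. Introduction

The graph coloring problem asks for a partition of the vertices of a graph $G=(V,E)$ into as few stable sets as possible. Cutting plane algorithms for this problem depend on knowing strong valid inequalities, and the stable sets of $G$ are a natural source of them.

Méndez-Díaz and Zabala [9] introduced the polytope $\mathscr{CP}$ of colorings that use an initial segment of the colors $1,\dots,n$, where $n=|V|$. The variable $x_{vj}$ indicates that vertex $v$ has color $j$, and $w_j$ indicates that color $j$ is used. For a set $S\subseteq V$ with stability number $\alpha=\alpha(S)$ and a color $p\le n-\alpha$, their *Independent Set* inequality is

$$\sum_{v\in S}x_{vp}+\sum_{j=n-\alpha+1}^{n}\sum_{v\in V}x_{vj}\le \alpha w_p+w_{n-\alpha+1}. \tag{1}$$

Their central facet result [9, Proposition 5] states that (1) defines a facet if $\alpha(S)<\alpha(G)$ and the following conditions hold:

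- **(I1)** $\alpha(S\cup\{v\})=\alpha+1$ for every $v\notin S$.
- **(I2)** $V\setminus I$ is not a clique for some maximum stable set $I$ of $G[S]$.
- **(I3)** Some $\chi(G)$-coloring satisfies (1) with equality.

The model without color ordering was studied in [3]. Méndez-Díaz, Nasini and Severín [8] carried (1) over to equitable coloring and obtained particular weighted variants, the 2-rank and subneighborhood inequalities. For other formulations, colorings have been related to stable sets of auxiliary graphs [1,4,5]. Those correspondences do not describe the facets of $\mathscr{CP}$.

We extend the result of [9] in two directions.

First, we allow a different set for each color, and the sets may overlap. For *admissible* families, whose main requirement is Hall's condition with surplus two, Proposition 3 gives three conditions that yield a facet. It is an exact characterization under a restriction on the first colors, and always on a specified face of $\mathscr{CP}$. It has the following consequences:

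- Conditions (I1)–(I3) are necessary and sufficient when $S\ne V$ is neither a clique nor a stable set. Condition (I3) can be dropped at the price of one correction term.
- Several Independent Set inequalities can be merged into a single facet.
- Some graphs have $3^{n(n-3)/9}$ facets of the new type, whereas the facet families of [9] have $2^{O(n\log n)}$ members in total.

Second, we allow arbitrary weights. When $\chi(G)+\alpha(G)\le n-2$, Proposition 7 turns every nontrivial facet of the stable set polytope into a facet of $\mathscr{CP}$. The lifted coefficients come from two explicitly defined constants, so sequential lifting [10] is not needed.

Section 2 recalls the model, Section 3 contains the polyhedral results, and Section 4 discusses their limits.

We use the following notation. Let $[k]=\{1,\dots,k\}$, $\chi=\chi(G)$ and $x(S,j)=\sum_{v\in S}x_{vj}$. For $a\in\mathbb R^V$, let $a(S)=\sum_{v\in S}a_v$. An assignment of colors is *proper* if adjacent vertices never share a color. A *$k$-coloring* is a proper map from $V$ **onto** $[k]$. A coloring is *tight* for an inequality if it satisfies it with equality. As in [9], $G$ has no isolated or universal vertex, so $2\le\chi\le n-1$. We often use the fact that a set $U\subseteq V$ can be split into exactly $f$ nonempty stable sets whenever $\chi\le f\le |U|$.

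## 2. Integer programming formulation

The polytope $\mathscr{CP}$ is the convex hull of the binary solutions of

$$\begin{aligned}
&\textstyle\sum_{j=1}^n x_{vj}=1 &&\forall v\in V,\\
&x_{uj}+x_{vj}\le w_j &&\forall \{u,v\}\in E,\ j\in[n],\\
&w_j\le x(V,j) &&\forall j\in[n],\\
&w_{j+1}\le w_j &&\forall j\in[n-1].
\end{aligned}$$

These solutions are the $k$-colorings for $\chi\le k\le n$, with $w_j=1$ exactly when $j\le k$.

As in [8], it is convenient to express right-hand sides through the differences $z_k=w_k-w_{k+1}$, where $w_{n+1}=0$. Thus $z_k=1$ exactly for the $k$-colorings.

For $\chi\le t\le n-1$, let $\mathscr{CP}_t$ be the face of $\mathscr{CP}$ given by $w_t=1$. Its vertices are the colorings with at least $t$ colors, and $\mathscr{CP}_\chi=\mathscr{CP}$.

## 3. The coloring polytope

### 3.1. Basic properties

The *value* of a matrix $\lambda\in\mathbb R^{V\times[n]}$ on a coloring $c$ is $\sum_v\lambda_{v,c(v)}$. We call $\lambda$ *balanced* on a set of colorings if its value on that set depends only on the number of colors. We call $\lambda$ *null* if there are numbers $u_v$ and $\eta$ with $\lambda_{vj}=u_v$ for $j<n$ and $\lambda_{vn}=u_v+\eta$.

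The usual indirect method for proving facets takes the following form.

**Proposition 1.** *Let $\chi\le t\le n-1$, let $A$ be a non-null matrix, and let $\sum_{v,j}A_{vj}x_{vj}\le\sum_k b_kz_k$ be valid for $\mathscr{CP}_t$. It defines a facet of $\mathscr{CP}_t$ if and only if:*

- **(F1)** *There is a tight $k$-coloring for each $k=t,\dots,n$.*
- **(F2)** *Every matrix balanced on the tight colorings of $\mathscr{CP}_t$ is a multiple of $A$ plus a null matrix.*

**Proof.** A matrix is balanced on all colorings of $\mathscr{CP}_t$ if and only if it is null (compare [9, Proposition 1]). Null matrices are clearly balanced. Conversely, exchanging two colors in an $n$-coloring shows that a balanced matrix has the form $u_v+\mu_j$. An $(n-1)$-coloring has one class of size two, which may receive any color below $n$. Hence $\mu_1=\dots=\mu_{n-1}$.

In particular, the face defined by the inequality is not all of $\mathscr{CP}_t$. It is therefore a facet exactly when every affine function vanishing on it agrees on $\mathscr{CP}_t$ with a multiple of the slack. Every affine function on $\mathscr{CP}_t$ can be written as $\sum\lambda_{vj}x_{vj}-\sum_{k\ge t}\gamma_kz_k$.

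Assume (F1) and (F2), and take such a function vanishing on the face. By (F2), adding a suitable multiple of the slack makes it depend only on the number of colors. By (F1), it is then zero.

Conversely, assume the face is a facet. If $\lambda$ is balanced on the tight colorings, a suitable $\gamma$ gives a function vanishing on the face, and (F2) follows. If no $k$-coloring were tight, $z_k$ would be a nonzero multiple of the slack, and $A$ would be null. □

### 3.2. List inequalities

Let $S_1,\dots,S_n\subseteq V$ with $S_n=\emptyset$. Color $j$ is a *list color* if $S_j\neq\emptyset$, and *free* otherwise. The family is *admissible* if:

- **(A1)** $\left|\bigcup_{j\in J}S_j\right|\ge |J|+2$ for every nonempty set $J$ of list colors.
- **(A2)** Every nonempty $S_j$ that is a clique is a maximal clique.
- **(A3)** Some $S_j$ contains two nonadjacent vertices, and some nonempty $S_j$ differs from $V$.

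Fix an admissible family. By (A1) and Hall's theorem [7], the list colors have distinct *representatives* $m_j\in S_j$, which can be chosen to avoid any two given vertices. There are at most $n-2$ list colors, so some color below $n$ is free.

A colored vertex is *listed* if it belongs to the set $S_j$ of its color $j$. A *$k$-packing* is a proper assignment of colors from $[k]$ to a subset of $V$ in which every colored vertex is listed. It need not use every color. Let $r_k$ be the maximum number of vertices in a $k$-packing, and let $f_k$ be the number of free colors in $[k]$.

The listed vertices of a $k$-coloring form a $k$-packing. Moreover, each free color in $[k]$ is held by an unlisted vertex. We obtain the valid *List* inequality

$$\sum_{j=1}^{n}x(S_j,j)\le\sum_{k=\chi}^n\rho_kz_k,\qquad \rho_k=\min\{r_k,\ n-f_k\}. \tag{2}$$

Let $h_k\le\rho_k$ be the largest number of listed vertices in a $k$-coloring.

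The numbers $s_k=n-f_k-r_k$ are nonincreasing, with $s_0=n$. Give one list color to a nonadjacent pair from its set, and the other list colors to representatives avoiding that pair. This packing shows that $s_{n-1}\le0$. We can thus define

$$K=\max\{k: s_k\ge1\},\qquad q=\min\{k\ge\chi:\ f_k\ge\chi\ \text{ or }\ s_k\le1\},$$

and we have $K\le n-2$ and $q\le n-1$. Note that $\rho_k=r_k$ for $k\le K$ and $\rho_k=n-f_k$ for $k>K$. Since $f_k$ and $r_k$ are nondecreasing,

$$q\le k\le K,\quad f_k<\chi\quad\Longrightarrow\quad s_q=\dots=s_K=1\ \text{ and }\ r_q=\dots=r_K. \tag{3}$$

We first show when the bound $\rho_k$ is attained.

**Proposition 2.** *Let $\chi\le k\le n$. If some proper map $V\to[k]$, not necessarily onto, has at least $\rho_k$ listed vertices, then $h_k=\rho_k$. This is the case whenever $f_k\ge\chi$ or $k>K$.*

**Proof.** Among such maps $c$, maximize first the number of list colors $j\le k$ with $c(m_j)=j$, and then the number of free colors used. We show that $c$ is onto.

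An unused list color $j\le k$ could be given to $m_j$, improving the first criterion. Suppose a free color $i\le k$ is unused. If an unlisted vertex has a list color or shares a free color, moving it to $i$ improves the second criterion. Otherwise fewer than $f_k$ vertices are unlisted, so more than $n-f_k\ge k-f_k$ are listed. Some listed vertex is then not the representative of its own color. Moving it to $i$ leaves at least $n-f_k\ge\rho_k$ listed vertices and again improves the second criterion.

For the last assertion, extend a maximum $k$-packing using free colors. This is possible if $f_k\ge\chi$. It is also possible if $k>K$, because then at most $f_k$ vertices are uncolored. □

The next proposition is our main result. Its first condition is a form of closedness, familiar from the rank inequalities of matroids [6].

**Proposition 3.** *For an admissible family, consider the following conditions.*

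- **(C1)** *For every list color $j$ and every $v\notin S_j$, adding $v$ to $S_j$ increases $r_k$ for some $k$ with $\max\{j,q\}\le k\le K$.*
- **(C2)** *We have $q\le K$, no color $j$ with $K<j<n$ is free, and some maximum $K$-packing leaves two nonadjacent vertices uncolored.*
- **(C3)** *For every list color $j$ such that $S_j$ is a clique, some maximum $k$-packing with $\max\{j,q\}\le k\le K$ does not use $j$.*

*Then the following statements hold.*

(i) *If (C1)–(C3) hold, then $\sum_jx(S_j,j)\le\sum_{k\ge\chi}h_kz_k$ defines a facet of $\mathscr{CP}$. Moreover, $h_k=\rho_k$ whenever $f_k\ge\chi$ or $k\ge K$.*

(ii) *Let $\chi\le t\le q$ with $r_t=r_q$. Then (2) defines a facet of $\mathscr{CP}_t$ if and only if (C1)–(C3) hold and some $t$-coloring is tight.*

The choice $t=q$ is always allowed. When $r_\chi=r_q$, part (ii) is a characterization for $\mathscr{CP}$ itself. For instance, if the first $\chi$ colors are free, then (2) defines a facet of $\mathscr{CP}$ if and only if (C1)–(C3) hold.

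**Proof.** Let $A$ be the 0/1 matrix of the left-hand side. Throughout the proof, tightness refers to (2).

Adding $v$ to $S_j$ increases $r_k$, for $k\ge j$, exactly when some maximum $k$-packing $\varphi$ leaves $v$ uncolored and gives color $j$ to no neighbor of $v$. We call such a $\varphi$ a *witness* for $(v,j)$.

*Construction of tight colorings.* Assume (C1)–(C3). Call $k$ *usable* if $q\le k\le K$ and either $f_k\ge\chi$ or $k=K$. By (3), the values of $k$ in (C1) and (C3) can be taken usable.

Fix a usable $k$ and a maximum $k$-packing $\varphi$. If $\varphi$ is a witness for $(v,j)$, we may also give color $j$ to $v$. In either case, repeat the following step: while some list color $i\le k$ is unused, give it to $m_i$.

Just before such a step, $m_i$ is colored and listed, since otherwise the step would produce $r_k+1$ listed vertices. The set of colored vertices therefore never changes, and exactly $r_k$ of them stay listed. If $v$ was added, it keeps color $j$, and no further vertex receives $j$. The process ends because each step increases the number of representatives holding their own color.

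The uncolored set has $f_k+s_k$ vertices, or $f_k+s_k-1\ge f_k$ if $v$ was added. If $f_k\ge\chi$, we color it onto the free colors in $[k]$. Otherwise $k=K$ and $s_K=1$. If $v$ was added, each uncolored vertex then receives its own free color. If not, we start from the packing in (C2) and let two nonadjacent vertices share a free color.

For every usable $k$ we have obtained:

- a tight $k$-coloring $c_k$ in which every vertex with a list color is listed;
- for each maximum $k$-packing $\varphi$ that is a witness for $(v,j)$, a tight $k$-coloring $c(\varphi,v,j)$ in which $v$ has color $j$ and is the only unlisted vertex with a list color.

Together with Proposition 2, the coloring $c_K$ proves the assertion on $h_k$ in (i).

*Sufficiency.* Let $\lambda$ be balanced on the tight colorings with at least $q$ colors. Subtracting null matrices and multiples of $A$ as we go, we establish the following claims.

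(a) Column $n$ is zero. For $j<n$, the entry $\lambda_{vj}$ equals a constant $\mu_j$ on $S_j$ if $j$ is a list color, and on $V$ if $j$ is free.

(b) $\mu_j=0$ for every free color $j<n$.

(c) $\mu_j=0$ for every list color $j$ such that $S_j$ is not a clique.

(d) $\mu_j=0$ for every list color $j$ such that $S_j$ is a clique.

(e) $\lambda_{vj}=0$ for every list color $j$ and every $v\notin S_j$.

*Claim (a).* Subtract a null matrix to make column $n$ zero. Let $j<n$, and take distinct vertices $v,v'$, both in $S_j$ if $j$ is a list color. Give the list colors other than $j$ to representatives avoiding $v$ and $v'$. Give $j$ and $n$ to $v$ and $v'$ in either order, and the remaining colors to the remaining vertices. Both $n$-colorings are tight, so $\lambda_{vj}=\lambda_{v'j}$.

*Claim (b).* By (C2), there are exactly $f=f_K$ free colors below $n$. Suppose $f\ge2$. We find a tight coloring that uses all of them and in which their classes do not all have the same size.

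If $f>\chi$, more than $f$ vertices have free colors in $c_K$. Recolor them by giving one vertex a color of its own and splitting the others into $f-1\ge\chi$ classes.

If $f\le\chi$, use (A3) and (C1) to choose a witness $\varphi$ for some $(v,j)$, with $k$ usable. Then $f_k=f$. The free classes of $c_k$ cover $n-r_k$ vertices, and those of $c(\varphi,v,j)$ cover $n-r_k-1$. One of these numbers is not divisible by $f$.

Permuting these free colors preserves tightness. We can thus place classes of different sizes on any two free colors $i,i'<n$ and exchange them, which gives $\mu_i=\mu_{i'}$. For every $f\ge1$, subtracting a null matrix now gives (b) and preserves (a).

*Claim (c).* Give color $j$ to a nonadjacent pair in $S_j$, and the other list colors to representatives avoiding that pair. Give the free colors below $n$ to the remaining vertices, one each. This is a tight $(n-1)$-coloring of value $\mu_j+\sum_{i<n}\mu_i$. Hence $\mu_j$ is the same for all such $j$, and subtracting a multiple of $A$ gives (c).

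Let $\gamma$ be the sum of $\mu_i$ over the list colors $i\le k$ whose sets are cliques. The value of $c_k$ is now $\gamma$. The value of $c(\varphi,v,j)$ is $\gamma+\lambda_{vj}$, unless $S_j$ is a clique and no listed vertex has color $j$, in which case it is $\gamma+\lambda_{vj}-\mu_j$. Therefore

$$\lambda_{vj}=\begin{cases}\mu_j&\text{if $S_j$ is a clique and no listed vertex has color $j$ in $c(\varphi,v,j)$,}\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

*Claim (d).* Take a packing $\varphi$ from (C3), with $k$ usable, and a vertex $v$ that it leaves uncolored. Since $\varphi$ is maximum and does not use $j$, we have $v\notin S_j$, and $\varphi$ is a witness for $(v,j)$. The class of $j$ in $c(\varphi,v,j)$ is $\{v\}$, so $\lambda_{vj}=\mu_j$.

By (A2), some $u\in S_j$ is not adjacent to $v$. Giving color $j$ to $u$ turns $\varphi$ into another witness $\varphi'$ for $(v,j)$. Construct $c(\varphi',v,j)$ with representatives avoiding $u$. Then $u$ keeps color $j$, and (4) gives $\lambda_{vj}=0$. Thus $\mu_j=0$.

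*Claim (e).* This follows from (C1), (4) and (d).

We have reduced $\lambda$ to zero. A coloring that is tight for (2) is also tight for the inequality in (i), so that inequality satisfies (F2). It satisfies (F1) by the definition of $h_k$. This proves (i).

For sufficiency in (ii), the same argument gives (F2) because $t\le q$. To check (F1), Proposition 2 leaves only the values $t\le k\le K$ with $f_k<\chi$. For these we have $r_k=r_t$, by the hypothesis if $k\le q$ and by (3) otherwise. A tight $t$-coloring is then a proper map into $[k]$ with $\rho_k$ listed vertices, and Proposition 2 applies.

*Necessity.* Suppose (2) defines a facet of $\mathscr{CP}_t$. By (F1), some $t$-coloring is tight. In a multiple of $A$ plus a null matrix, two entries in the same row and in columns below $n$ agree whenever the corresponding entries of $A$ agree. By (F2), the indicator matrix of none of the following sets is balanced on the tight colorings.

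1. The set $V\times\{i\}$, for a free color $i<n$. Compare the entries $(v,i)$ and $(v,j)$, where $j$ is a list color and $v\notin S_j$.
2. The set $\{(v,j)\}$, for a list color $j$ and $v\notin S_j$. Use the same comparison.
3. The set $S_j\times\{j\}$, for a nonempty clique $S_j$. A free column below $n$ forces the null part to vanish in all columns below $n$, while $A$ has another nonzero column by (A3).

Consequently $\mathscr{CP}_t$ contains, in the respective cases, a tight coloring in which:

1. color $i$ has at least two vertices;
2. vertex $v$ has color $j$;
3. color $j$ is used but has no listed vertex.

In a tight $k$-coloring with $k>K$, the free classes are singletons and all other vertices are listed. Each of the three kinds of coloring therefore has $t\le k\le K$, and its listed vertices form a maximum $k$-packing. The first kind shows that $t\le K$ and that every free color below $n$ is at most $K$.

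Next, $q\le K$. This is clear if $q=t$. If $q>t$, then $s_{q-1}\ge2$ and $r_{q-1}=r_q$, so $s_q\ge1$.

Since $r_t=r_q$, each packing just obtained is also a maximum $k'$-packing for $k'=\max\{k,q\}\le K$. The second and third kinds thus give (C1) and (C3).

It remains to prove the last part of (C2). If $f_K\ge\chi$, a maximum $K$-packing leaves $f_K+s_K>\chi$ vertices uncolored, and these cannot form a clique. If $f_K<\chi$, then $r_K=r_t$ by (3), and a coloring of the first kind supplies the required packing. □

The surplus in (A1) cannot be lowered to one. Let $G$ be the disjoint union of two 4-cycles and an edge. On the first cycle $v_1v_2v_3v_4$, put

$$S_3=\{v_2,v_3\},\qquad S_4=\{v_3,v_4\},\qquad S_5=\{v_4,v_1,v_2\}.$$

Define $S_6,S_7,S_8$ in the same way on the second cycle, and let the other colors be free. This family has surplus one and satisfies (A2) and (A3). Here $r_k$ is the number of list colors in $[k]$, $q=\chi=2$ and $K=9$. The maximum packings

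$$(5,3,-,4),\quad(5,3,4,-),\quad(5,-,3,4),\quad(-,5,3,5),\quad(-,5,4,5)$$

of $(v_1,v_2,v_3,v_4)$, combined with their copies on the second cycle, verify (C1)–(C3). Every 2-coloring is tight. However, (2) is the sum of $\sum_{j=3}^5(x(S_j,j)-w_j)\le0$ and its copy, and both are valid. The matrix of either summand violates (F2).

### 3.3. Independent set inequalities

We now apply Proposition 3 to (1). Apart from cliques, the next statement covers every set allowed in [9, Proposition 5]. Indeed, $\alpha(S)<\alpha(G)$ excludes $S=V$, and (I1) excludes nonempty stable sets because $G$ has no isolated vertex.

**Proposition 4.** *Let $S\ne V$ be neither a clique nor a stable set, let $\alpha=\alpha(S)$, and let $p\le n-\alpha$. Then (1) defines a facet of $\mathscr{CP}$ if and only if (I1)–(I3) hold. If (I1) and (I2) hold and $g$ is the minimum slack of (1) over the $\chi$-colorings, then subtracting $gz_\chi$ from the right-hand side gives a facet.*

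**Proof.** Put $S_p=S$ and $S_j=V$ for $n-\alpha<j<n$, and let the other colors be free. The family is admissible since $|S|\ge3$ and $2\le\alpha\le n-2$.

We have $K=n-\alpha$ and $s_K=1$. The value $\rho_k$ is $0$ for $k<p$, is $\alpha+1$ for $K<k<n$, and is $\alpha$ otherwise. Adding the equation $x(V,n)=w_n$ to (2) therefore gives (1).

If $p>\chi$ or $\chi\ge K$, then $q=\chi$. Otherwise $f_{\chi+1}=\chi$, so $q\le\chi+1\le K$ and $r_q=\alpha=r_\chi$. Thus Proposition 3(ii) applies with $t=\chi$.

Condition (I2) gives an $(n-\alpha)$-coloring, so it implies $\chi\le K$ and hence $q\le K$. It follows that (C2) is equivalent to (I2). Given this condition, (C1) is equivalent to (I1), and (C3) is void.

The last assertion follows from Proposition 3(i), because $f_k\ge k-1\ge\chi$ for $\chi<k\le K$. □

Several sets can also be combined into one facet. The deletion condition in the next statement holds for holes and antiholes with at least five vertices.

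**Proposition 5.** *Let $T_1,\dots,T_\ell$, with $\ell\ge2$, be disjoint vertex sets with $\alpha_i=\alpha(T_i)\ge2$. Suppose that each $T_i$ satisfies (I1) and that $\alpha(T_i\setminus\{v\})=\alpha_i$ for all $v\in T_i$. Put $\tau=n-\sum_i(\alpha_i-1)$. For distinct colors $p_1,\dots,p_\ell$ with $\chi<p_i<\tau$, the inequality*

$$\sum_{i=1}^\ell x(T_i,p_i)+\sum_{j=\tau}^n x(V,j)\le\sum_{i=1}^\ell\alpha_iw_{p_i}+w_\tau$$

*defines a facet of $\mathscr{CP}$.*

**Proof.** Put $S_{p_i}=T_i$ and $S_j=V$ for $\tau\le j<n$, and let the other colors be free. Since $|T_i|\ge\alpha_i+1\ge3$ and there are $\sum_i\alpha_i\le n-2$ list colors, the family is admissible. We have $q=\chi$, $K=\tau-1$ and $s_K=1$. The inequality is (2) plus the equation $x(V,n)=w_n$.

For $v\notin T_i$, choose a maximum stable set of $G[T_i]$ containing no neighbor of $v$, and maximum stable sets of the other sets that avoid $v$. This proves (C1).

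By (I1), some $u\in T_1$ and $v\in T_2$ are nonadjacent. By the deletion condition, a maximum $K$-packing can avoid both. This proves (C2). Condition (C3) is void, and every $\chi$-coloring is tight. □

Overlapping sets give many more facets.

**Proposition 6.** *Let $G$ be the complete multipartite graph with $m\ge2$ parts of size three. Then List inequalities define at least $3^{m(m-1)}=3^{n(n-3)/9}$ distinct facets of $\mathscr{CP}$.*

**Proof.** Let the first $\chi=m$ colors be free. For $m<j<2m$, form $S_j$ by choosing any two vertices from each part. For $2m\le j<n$, put $S_j=V$. There are $3^{m(m-1)}$ such families, and all are admissible.

Assigning different parts to different colors gives $r_{2m-1}=2m-2$ and $r_{2m}=2m+1$. Thus $q=m$ and $K=2m-1$.

For a list color $j$ and $v\notin S_j$, assigning the part of $v$ to $j$ gives a witness for $(v,j)$, so (C1) holds. A maximum $K$-packing leaves a whole part uncolored, so (C2) holds. Condition (C3) is void, and every $\chi$-coloring is tight. Each family therefore gives a facet.

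All the matrices are 0/1 and have zero first and last columns. By (F2), different matrices give different facets. □

The order of this exponent is best possible for 0/1 matrices. By (F1), a non-null matrix determines the right-hand side of its facet, and there are only $2^{n^2}$ matrices with 0/1 entries. By comparison, each facet family in [9] is indexed by a set or sequence of at most $n$ vertices and a sequence of at most $n$ colors, and so has $2^{O(n\log n)}$ members.

### 3.4. Weighted independent set inequalities

Let $\mathrm{STAB}(G)$ be the convex hull of the incidence vectors of the stable sets of $G$. It is full-dimensional, and each facet other than $y_v\ge0$ has the form $\sum_va_vy_v\le a_0$ with $a\ge0$ and $a_0>0$ (see [2,10]). Fix such a *nontrivial* facet, and call a stable set $I$ *optimal* if $a(I)=a_0$.

Choose a vertex $v_0$ of largest weight, and a vertex $v_1$ of largest weight in $V\setminus\{v_0\}$. Put

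$$\theta=a_{v_1},\qquad \delta=a_{v_0}-\theta.$$

Let $a'$ be obtained from $a$ by lowering the weight of $v_0$ to $\theta$, and define

$$\beta=\max\left\{\frac{a'(I)-\theta}{|I|-1}:\ I\text{ stable},\ |I|\ge2\right\}.$$

Since $v_0$ is not universal, $\beta\ge0$. Every nonempty stable set satisfies $a'(I)\le\theta+\beta(|I|-1)$.

Some optimal set avoids $v_0$. Otherwise the facet would satisfy both $y_{v_0}=1$ and $y_u=0$ for a neighbor $u$ of $v_0$. Let $Z$ be a smallest optimal set avoiding $v_0$, and put $d=|Z|$ and $\tau=n-d+1$.

For a color $p<\tau$, the *Weighted Independent Set* inequality is

$$\sum_{v\in V}a_vx_{vp}+\sum_{j=\tau}^n\bigl(\beta\,x(V,j)+\delta\,x_{v_0j}\bigr)\le a_0w_p+(a_{v_0}+\beta d-a_0)\,w_\tau. \tag{5}$$

It clearly holds for colorings with fewer than $\tau$ colors. In any other coloring, let $I$ be the class of $p$. The other $n-d-1$ colors below $\tau$ are all used, so at most $d+1-|I|$ vertices have a color at least $\tau$. The left-hand side is thus at most

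$$\delta+a'(I)+\beta(d+1-|I|)\le a_{v_0}+\beta d,$$

and (5) is valid.

**Proposition 7.** *Suppose $\chi+\alpha(G)\le n-2$ and $p\le n-\alpha(G)$. Take any nontrivial facet of $\mathrm{STAB}(G)$, and let $g$ be the minimum slack of (5) over the $\chi$-colorings. Subtracting $gz_\chi$ from the right-hand side of (5) gives a facet of $\mathscr{CP}$. Inequality (5) itself defines a facet if and only if $g=0$, which always holds when $p>\chi$.*

**Proof.** Note that $p\le n-\alpha(G)\le\tau-1$. Call the colors $j\ge\tau$ *high*, and the colors below $\tau$ other than $p$ *low*. The matrix $A$ of (5) is not null, since its low columns vanish and column $p$ does not.

We first exhibit tight $k$-colorings.

- If $k<p$, every $k$-coloring is tight.
- If $\max\{p,\chi+1\}\le k<\tau$, give color $p$ to $Z$ and split $V\setminus Z$ among the other $k-1$ colors.
- If $k\ge\tau$, give color $p$ to $v_0$, split $Z$ among the colors $\tau,\dots,k$, and give each remaining vertex its own low color. We call these colorings *standard*.

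Thus (F1) can fail only at $k=\chi$, and subtracting $gz_\chi$ repairs it. By Proposition 1, it remains to prove (F2) for (5). Let $\lambda$ be balanced on the tight colorings.

(a) *Entries outside row $v_0$ and column $p$.* Every $n$-coloring that gives color $p$ to $v_0$ is tight. Exchanging two other colors gives $\lambda_{vj}=u_v+\mu_j$ for $v\ne v_0$ and $j\ne p$. Subtract a null matrix so that these entries equal $\mu_j$.

(b) *Low columns.* The set $V\setminus(Z\cup\{v_0\})$ has $n-d-1\ge\chi+1\ge3$ vertices, so it contains a nonadjacent pair. Give color $p$ to $Z$, one low color to this pair, and a separate low color to every other vertex. This $(\tau-1)$-coloring is tight under every permutation of the low colors.

Exchanging the pair with a singleton other than $\{v_0\}$ shows that $\mu_j$ is constant over the low colors. Exchanging $v_0$ with another singleton then shows the same for $\lambda_{v_0j}$. Subtract a null matrix so that all low columns vanish and each high column remains constant outside row $v_0$.

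(c) *Column $p$.* Every optimal set $I$ is the class of $p$ in a tight $(n-\alpha(G))$-coloring, because $\chi\le n-\alpha(G)-1\le |V\setminus I|$. Such a coloring uses no high color. Hence $\sum_{v\in I}\lambda_{vp}$ is the same for all optimal sets. These sets are the vertices of a facet of the full-dimensional polytope $\mathrm{STAB}(G)$, so column $p$ is a multiple of $a$.

Subtract the corresponding multiple of $A$. Only the high columns can now be nonzero. Each is still constant outside row $v_0$, and we again write $\mu_j$ for this constant.

(d) *Row $v_0$.* An $n$-coloring that gives color $p$ to $v_1$ and a high color $j$ to $v_0$ is tight. Comparing it with a standard $n$-coloring gives $\lambda_{v_0j}=\mu_j$.

(e) *High columns.* If $d=1$, then $\lambda$ is already null. Let $d\ge2$. In a standard $(n-1)$-coloring, the class of size two can have any high color below $n$. Thus $\mu_\tau=\dots=\mu_{n-1}$, and we denote this value by $\mu$.

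The maximum defining $\beta$ is attained by a set $I^*$ with $|I^*|\le d$. Indeed, $a'(Z)=a_0\ge\theta$ and $a'(I)\le a_0$ for every stable set $I$, so no set larger than $Z$ has a greater ratio than $Z$.

Put $k=n-|I^*|+1$, so that $\tau\le k\le n-1$. Give color $p$ to $I^*$ and make all other classes singletons, with $v_0$ colored $\tau$ if $v_0\notin I^*$. This $k$-coloring is tight and has value $\mu(d+1-|I^*|)$. A standard $k$-coloring has value $\mu d$. Hence $\mu=0$, and $\lambda$ is null. □

For a rank facet $\sum_{v\in S}y_v\le\alpha(S)$ with $\alpha(S)\ge2$, we have $\beta=1$, $\delta=0$ and $d=\alpha(S)$, so (5) is exactly (1).

For a weighted example, take a wheel with hub $v_0$ and rim $C$ of length $2m+1\ge5$, and suppose that $\sum_{v\in C}y_v+my_{v_0}\le m$ defines a facet of $\mathrm{STAB}(G)$. Then (5) reads

$$x(C,p)+mx_{v_0p}+\sum_{j=n-m+1}^n\bigl(x(V,j)+(m-1)x_{v_0j}\bigr)\le mw_p+mw_{n-m+1}.$$

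## 4. Final remarks and conclusions

The Independent Set inequalities extend to facets with many overlapping vertex sets and to facets with the weights of any nontrivial stable set facet. In the first extension, the surplus two in Hall's condition is sharp. When $r_q>r_\chi$, our conditions still yield facets of $\mathscr{CP}$, but we have proved necessity only on the faces $\mathscr{CP}_t$ with $t\le q$ and $r_t=r_q$.

The hypothesis $\chi+\alpha(G)\le n-2$ of the second extension excludes only graphs that are close to split graphs. If it fails, the vertices outside a maximum stable set contain no three disjoint nonadjacent pairs, so deleting at most four of them leaves a clique.

As with (1), the coefficients and conditions involve quantities that are NP-hard to compute in general. Separation routines for tractable subfamilies, and their computational evaluation, are left for further work.
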